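# The Price of Sparsity in Active-Set Newton Methods for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Near a degenerate solution of a mixed complementarity problem, the active-set Newton methods of Daryina, Izmailov and Solodov produce $m=k+d$ equations in $k$ unknowns, and make this system square by multiplying it by a matrix $C$. We ask how sparse a constant $C$ can be if the guaranteed radius of convergence is to be at least $1/\lambda$ times the one for the Gauss–Newton method. We show that $O(kd/\lambda^2)$ nonzero entries, beyond the unavoidable $k$, always suffice. Conversely, if $\lambda^2\log\binom mk\le kd/32$, then $\Omega\big(kd/(\lambda^2\log(2\lambda m/d))\big)$ additional entries can be necessary, even when $C$ is chosen with full knowledge of the Jacobian. In this range the lower bound has the exact order, logarithm included, provided $k^\alpha\le d\le k$ for a fixed $\alpha>0$ and $\lambda$ exceeds an absolute constant. We also answer the question those authors left open for Karush-Kuhn-Tucker systems. In the symmetric case their two regularity conditions coincide, and the shortest list of parameter choices that always contains a successful one has exactly $d+1$ members.

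**Key words.** Mixed complementarity problem, weak regularity, Newton method, overdetermined system, sparsity, lower bound.

**AMS subject classifications.** 90C33, 65K05, 65F50.

## 1 Introduction

Given a smooth $F:\mathbf R^n\to\mathbf R^n$ and bounds $-\infty\le l_i<u_i\le+\infty$, the *mixed complementarity problem* (MCP) asks for $x$ with $l\le x\le u$ such that, for every $i$,

$$F_i(x)>0\ \Rightarrow\ x_i=l_i,\qquad F_i(x)<0\ \Rightarrow\ x_i=u_i .$$

For a solution $\bar x$, put

$$A=\{i\mid F_i(\bar x)=0\},\qquad A_+=\{i\mid l_i<\bar x_i<u_i\},\qquad A_0=A\setminus A_+,$$

and let $k=|A_+|$, $d=|A_0|$, $m=k+d$. We assume $k,d\ge1$, so strict complementarity fails. Once the index sets are known, the variables outside $A_+$ can be fixed at their bounds. Writing $f(y)$ for $F_A$ as a function of $y=x_{A_+}-\bar x_{A_+}$, one is left with the overdetermined system

$$f(y)=0,\qquad f:\mathbf R^k\to\mathbf R^m. \tag{1.1}$$

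Daryina, Izmailov and Solodov [6] call $\bar x$ *weakly regular* if $J=f'(0)$ has rank $k$. They identify the index sets under a 2-regularity condition. They then apply either the Gauss–Newton method (GNM) to (1.1), or Newton's method to

$$Cf(y)=0, \tag{1.2}$$

where $C$ is a $k\times m$ matrix, which we call a *reduction matrix*. One of their reasons for admitting a constant $C$ is to retain sparsity that GNM would lose. They show that $CJ$ is nonsingular for a generic $C$ [6, Proposition 3.4].

That result does not say how good a sparse reduction can be, and this is our subject. The closest earlier work concerns the extreme case in which $C$ selects $k$ of the equations [7, 2]. Sparsification theorems [4, 5] are also related, but they keep more than $k$ equations. We know of no earlier trade-off between sparsity and quality for exactly square reductions.

In Section 2 we define the *loss* of $C$ relative to GNM, which determines the guaranteed radius of convergence. We denote by $S(k,d,\lambda)$ the number of nonzero entries, beyond $k$, needed in the worst case for a loss of at most $\lambda$.

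In Section 3 we prove the lower bound

$$S(k,d,\lambda)\ \ge\ c\,\frac{kd}{\lambda^2\log(2\lambda m/d)}\qquad\text{if }\ \lambda^2\log\binom mk\le\frac{kd}{32}. \tag{1.3}$$

Both the positions and the real values of the entries of $C$ may depend on $J$.

In Section 4 we show that $S(k,d,\lambda)=O(kd/\lambda^2)$ for all $k$, $d$ and $\lambda\ge1$. A second construction attains (1.3), up to a factor depending on $\alpha$, when $k^\alpha\le d\le k$ and $\lambda$ exceeds an absolute constant. If moreover $d\le\sqrt k/3$, these bounds also describe the fill created in sparse Jacobians.

Section 5 treats Karush-Kuhn-Tucker (KKT) systems and settles the question posed after [6, Example 4.1]. Section 6 compares our bounds with other choices of $C$ and states what remains open.

Our notation is as follows. $\mathbf R(a,b)$ is the space of real $a\times b$ matrices and $E$ is the identity. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. $P_V$ is the orthogonal projector onto $V$, and $\mathbf R^I$ is the subspace of vectors supported on $I$. Logarithms are natural unless a base is shown. The letter $c$ denotes positive absolute constants that may change between occurrences.

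## 2 The Loss of a Reduction Matrix

**Definition 2.1** Let $J\in\mathbf R(m,k)$ and $C\in\mathbf R(k,m)$ have rank $k$. The *loss* of $C$ is

$$\kappa(C,J)=\|J(CJ)^{-1}C\|,$$

with $\kappa=\infty$ if $CJ$ is singular. The *excess* of $C$ is its number of nonzero entries minus $k$. For $\lambda\ge1$, $S(k,d,\lambda)$ is the least $s$ such that every $J$ of rank $k$ admits a $C$ with excess at most $s$ and loss at most $\lambda$.

The loss is the norm of a projector, so it is at least 1. The Gauss–Newton choice $C=J^T$ has loss 1.

For subspaces $R,V$ of equal dimension, let

$$\gamma(R,V)=\min\{\|P_Rv\|\mid v\in V,\ \|v\|=1\}.$$

This is the cosine of their largest principal angle. Hence

$$\gamma(R,V)=\gamma(V,R)=\gamma(R^\perp,V^\perp),\qquad |\gamma(R,V)-\gamma(R',V)|\le\|P_R-P_{R'}\|. \tag{2.1}$$

Orthonormalizing the rows of $C$ and the columns of $J$ gives

$$\kappa(C,J)=1/\gamma(\operatorname{im}C^T,\operatorname{im}J).$$

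Every $k$-dimensional subspace has a reduced echelon basis, whose vectors have at most $d+1$ nonzero entries each. Thus $S(k,d,\lambda)\le kd$.

We measure errors in the norm $|y|=\|Jy\|$. To first order, an error $\delta$ in the value of $f$ moves the solution of (1.2) by up to $\kappa\|\delta\|$, and the least-squares solution by up to $\|\delta\|$. The classical estimate for Newton's method gives a second interpretation.

**Proposition 2.1** *Let $\kappa=\kappa(C,J)<\infty$. Consider the smooth mappings $f$ with $f(0)=0$, $f'(0)=J$ and*

$$\|(f'(y)-f'(\tilde y))\xi\|\le|y-\tilde y|\,|\xi|\qquad\forall\,y,\tilde y,\xi .$$

*For each of them, GNM converges quadratically to $0$ if $|y^0|<2/3$, and Newton's method for (1.2) does so if $|y^0|<2/(3\kappa)$. For one of them, Newton's method for (1.2) has a fixed point with $|y|=2/\kappa$.*

**Proof.** Both methods are invariant under linear changes of $y$, so assume $J^TJ=E$. Put $K=(CJ)^{-1}C$, so that $\|K\|=\kappa$. Newton's iterates for $Cf$ and $Kf$ coincide. The derivative $Kf'$ equals $E$ at $0$ and has Lipschitz constant $\kappa$. Therefore, when $\kappa|y|<1$, the next iterate satisfies

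$$|y^+|\le\frac{\kappa|y|^2}{2(1-\kappa|y|)}.$$

For GNM, $y^+=f'(y)^\dagger(f'(y)y-f(y))$, and the pseudoinverse has norm at most $1/(1-|y|)$. This gives the same estimate with $\kappa=1$.

Finally, take unit vectors $v,w$ with $Kw=\kappa v$, and let $f(y)=Jy-\frac12\langle v,y\rangle^2w$. Then $Kf$ vanishes at $2v/\kappa$, where its derivative $E-2vv^T$ is nonsingular. ∎

Every $f$ with $f(0)=0$ arises from an MCP. Take $y\in\mathbf R^k$ free, $z\in\mathbf R^d$ nonnegative, and

$$F(y,z)=f(y)+(0,z),\qquad\bar x=0. \tag{2.2}$$

If the first $k$ rows of $J$ are independent, the linearized MCP has only the zero solution. Then $\bar x$ is semistable, so it satisfies both regularity assumptions of [6], by [6, Proposition 3.3].

We next relate $S$ to sparse Jacobians. Define the *fill* of $(C,J)$ as the number of pairs $(i,j)$ such that $C_{ia}J_{aj}\ne0$ for some $a$. This is the number of structural nonzeros of $CJ$.

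**Proposition 2.2** *If $J$ has rank $k$ and at most $\nu$ nonzero entries per row, then some $C$ with loss at most $\lambda$ has fill at most $\nu(k+S(k,d,\lambda))$.*

*Conversely, let $\nu$ be an integer with $d\le\nu\le\sqrt k/3$. There is a $J$, with independent first $k$ rows and at most $3\nu$ nonzero entries per row, for which every $C$ with loss at most $\lambda$ has fill at least $\nu(k+S(k,d,2\lambda))/2$.*

**Proof.** The first assertion is immediate.

For the second, choose $V$ such that $\gamma(\operatorname{im}C^T,V)<1/(2\lambda)$ for every $C$ of excess less than $S(k,d,2\lambda)$. By (2.1), all these matrices have loss greater than $\lambda$ whenever $\|P_{\operatorname{im}J}-P_V\|<1/(2\lambda)$.

In this neighborhood of $V$, choose a generic $V_0$, meeting every $d$-dimensional coordinate subspace trivially. For each $j\le k$, it contains a vector with support exactly $\{j,\dots,j+d\}$. These vectors form a matrix $J_0$ with range $V_0$, at most $d+1$ nonzero entries per row, and a nonsingular triangular top block.

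Take a prime $q\in[\sqrt m,2\sqrt m]$. Then $\nu\le q$ and $\nu q\le k$. The graphs of affine functions $\{1,\dots,\nu\}\to\mathbf Z/q\mathbf Z$ supply $m$ subsets of $\{1,\dots,k\}$ of size $\nu$, any two sharing at most one element. Let $J$ be $J_0$ plus a sufficiently small nonzero multiple of their incidence matrix.

Suppose $\kappa(C,J)\le\lambda$. Let $\sigma_i$ be the smaller of $d+1$ and the number of nonzero entries in row $i$ of $C$. Keep the rows with at most $d+1$ nonzero entries, and complete them to a basis of $\operatorname{im}C^T$ using vectors of an echelon basis. The loss is unchanged, so $\sum_i\sigma_i\ge k+S(k,d,2\lambda)$. Row $i$ of the original $C$ contributes at least $\sigma_i\nu-\binom{\sigma_i}2\ge\sigma_i\nu/2$ to the fill. ∎

## 3 A Lower Bound for Sparse Reductions

The proof compares two estimates. One reduction matrix serves only a small proportion of all Jacobians, and there are few essentially different sparse matrices. Throughout this section, $V$ is a uniformly distributed $k$-dimensional subspace of $\mathbf R^m$.

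**Lemma 3.1** *For every fixed $k$-dimensional $R$ and $a\in(0,1)$,*

$$\operatorname{Prob}\{\gamma(R,V)\ge a\}\le(1-a^2)^{kd/2}.$$

**Proof.** By (2.1), we may assume $k\le d$. The squared cosines of the principal angles then have a joint density on $(0,1)^k$ proportional to

$$\prod_i y_i^{-1/2}(1-y_i)^{(d-k-1)/2}\prod_{i<j}|y_i-y_j|;$$

see [9], and [1] for the distribution of the largest angle. In the integral over $(a^2,1)^k$, substitute $1-y_i=(1-a^2)(1-z_i)$ and use $y_i\ge z_i$. The result is at most the integral over $(0,1)^k$, multiplied by $1-a^2$ raised to the power

$$k+\frac{k(d-k-1)}2+\frac{k(k-1)}2=\frac{kd}2 .\qquad ∎$$

Let $\mathcal R_s$ be the set of row spaces of rank-$k$ matrices in $\mathbf R(k,m)$ with excess at most $s$. Rounding the entries does not discretize $\mathcal R_s$, because the rows can be arbitrarily close to dependent. Instead we apply Welch's tensor-power argument [15] to the exterior product of the rows.

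**Lemma 3.2** *Let $s$ be an integer with $1\le s\le kd$, let $0<\varepsilon\le1/2$, and put $\beta=km/(s\varepsilon)$. Then $\mathcal R_s$ is a union of at most $\binom mk\beta^{35s}$ sets of diameter at most $\varepsilon$ in the metric $\|P_R-P_{R'}\|$.*

**Proof.** Note that $\beta\ge1/\varepsilon\ge2$.

*Step 1: sparsity patterns.* A matrix of rank $k$ has $k$ nonzero entries in distinct rows and columns. Permute the rows so that the column indices of these entries increase. The support is then contained in a pattern specified by $k$ columns and exactly $s$ further positions. The number of such patterns is at most

$$\binom mk\Big(\frac{ekm}s\Big)^s\le\binom mk\beta^{2s}.$$

*Step 2: a covering in the Frobenius norm.* Fix a pattern with $s_i+1$ positions in row $i$, where $\sum_is_i=s$. Set

$$\rho^2=\frac{\varepsilon^2s}{64m},\qquad\tau=\lceil\beta^{15}\rceil,\qquad t=m\tau .$$

For a row space $R$ with this pattern, let $\omega(R)$ be the exterior product of the rows, normalized to unit length. If $\theta_i$ are the principal angles between $R$ and $R'$, then

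$$|\langle\omega(R),\omega(R')\rangle|=\prod_i\cos\theta_i\le\exp\Big(-\frac12\sum_i\sin^2\theta_i\Big)=\exp\Big(-\frac14\|P_R-P_{R'}\|_F^2\Big). \tag{3.1}$$

The $t$-th tensor power of the unnormalized exterior product is a polynomial mapping, homogeneous of degree $t$ in the $s_i+1$ entries of row $i$. So all the vectors $\omega(R)^{\otimes t}$ lie in the span of its coefficients. This span has dimension at most

$$h=\prod_i\binom{t+s_i}{s_i}\le\binom{kt+s}s .$$

Since $\tau\le\beta^{16}$ and $\varepsilon\ge1/\beta$, we have

$$2h\le(4e\tau\beta)^s\le\beta^{21s},\qquad\frac{t\rho^2}2\ge\frac{s\beta^{13}}{128}\ge21s\log\beta .$$

Consequently $he^{-t\rho^2/2}\le1/2$.

Suppose $R_1,\dots,R_q$ have this pattern and their projectors are at mutual Frobenius distances greater than $\rho$. The Gram matrix $\Gamma$ of the vectors $\omega(R_j)^{\otimes t}$ has rank at most $h$. By (3.1),

$$q^2=(\operatorname{tr}\Gamma)^2\le h\|\Gamma\|_F^2\le h\big(q+q^2e^{-t\rho^2/2}\big)\le hq+q^2/2 .$$

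Hence $q\le2h$. A maximal such family gives a covering by at most $\beta^{21s}$ Frobenius balls of radius $\rho$.

*Step 3: passage to the spectral norm.* Let $R$ lie in the ball centered at $R_j$. The symmetric matrix $\Delta=P_R-P_{R_j}$ has norm at most 1. At most $64\rho^2/\varepsilon^2=s/m$ of its eigenvalues exceed $\varepsilon/8$ in modulus. Thus $\|\Delta-XY^T\|\le\varepsilon/8$ for some $X,Y\in\mathbf R(m,\lfloor s/m\rfloor)$ of norm at most 1. If $s<m$, the product is zero.

This matrix space has dimension at most $s$. Its unit ball therefore has an $(\varepsilon/8)$-net with at most $(1+16/\varepsilon)^s\le\beta^{6s}$ points. Approximating $X$ and $Y$ from the net places $\Delta$ within $3\varepsilon/8$ of one of at most $\beta^{12s}$ fixed matrices.

Multiplying the three counts proves the lemma. ∎

**Theorem 3.1** *There is an absolute constant $c_0>0$ with the following property. Suppose $\lambda\ge1$ and*

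$$\lambda^2\log\binom mk\le\frac{kd}{32}. \tag{3.2}$$

*Let $\operatorname{im}J=V$. With probability at least $1-\exp(-kd/(16\lambda^2))$, every $C$ with $\kappa(C,J)\le\lambda$ has excess greater than*

$$c_0\,\frac{kd}{\lambda^2\log(2\lambda m/d)} .$$

*In particular, (1.3) holds.*

**Proof.** Put $Q=kd/\lambda^2$, $L=\log(2\lambda m/d)$, $s=\lfloor c_0Q/L\rfloor$ and $\varepsilon=1/(2\lambda)$. For small $c_0$ we have $s\le kd$.

If $s\ge1$, then in Lemma 3.2 we have $\beta=(2\lambda^3m/d)(Q/s)$. Using $\log x\le\sqrt x$ and $L\ge\log2$, we get

$$35s\log\beta\le35\big(3sL+\sqrt{sQ}\big)\le35\Big(3c_0+\sqrt{c_0/\log2}\Big)Q\le\frac Q{32},$$

provided $c_0$ is small enough. By (3.2), $\mathcal R_s$ has an $\varepsilon$-net with at most $e^{Q/16}$ members. This is also true for $s=0$, since $\mathcal R_0$ consists of the $\binom mk$ coordinate subspaces.

If $\gamma(R,V)\ge1/\lambda$ for some $R\in\mathcal R_s$, then (2.1) gives $\gamma(R',V)\ge1/(2\lambda)$ for some $R'$ in the net. By Lemma 3.1, this has probability at most $e^{Q/16}e^{-Q/8}=e^{-Q/16}$. ∎

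The first $k$ rows of $J$ are independent with probability one. By (2.2), the lower bound therefore holds already at semistable solutions.

## 4 A Class of Sparse Reductions Attaining the Bound

We use two known facts. The first, due to Cohen, Nelson and Woodruff [5], extends the sparsification theorem of Batson, Spielman and Srivastava [4].

**(F1)** If $\|Y\|\le1$, $\|Y\|_F^2\le b$ with $b\ge1$, and $\delta\in(0,1)$, then there is a diagonal matrix $D$ with at most $cb/\delta^2$ nonzero entries such that $\|Y^TD^2Y-Y^TY\|\le\delta$.

**(F2)** A random $a\times b$ matrix with independent, centered entries of modulus at most 1 has expected norm at most $c(\sqrt a+\sqrt b)$; see [14, Section 4.4].

The idea is to treat most directions by selecting coordinates, and the remaining ones by one dense block. For $1\le p\le m$ and $1\le\mu\le\sqrt{mp}$, the dimensions of the block are governed by

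$$b=\big\lceil\max\{\sqrt{mp}/\mu,\ m/\mu^2\}\big\rceil,\qquad r=\min\{b,p\}.$$

If $\mu^2\ge m/p$, then $r=b=\lceil\sqrt{mp}/\mu\rceil$. Otherwise $r=p$ and $b=\lceil m/\mu^2\rceil$. In both cases,

$$br\le\frac{4mp}{\mu^2},\qquad b\le\frac{2m}\mu,\qquad\min\Big\{p,\frac{\sqrt{mp}}\mu\Big\}\le r\le\frac{2\sqrt{mp}}\mu. \tag{4.1}$$

**Proposition 4.1** *Let $U\subset\mathbf R^m$ be a subspace of dimension $p$, and let $\mu,b,r$ be as above. There are disjoint index sets $I,T$, a diagonal matrix $D$, and an integer matrix $N\in\mathbf R(m,r')$, where $r'=p-|I|$, with the following properties. The rows of $N$ outside $T$ vanish,*

$$r'\le cr,\qquad|T|\le cb,\qquad\sum_{i,j}|N_{ij}|\le cbr,$$

*and $W=\mathbf R^I\oplus\operatorname{im}(DN)$ has dimension $p$ and satisfies $\gamma(W,U)\ge1/(17\mu)$.*

**Proof.** Write $P=P_U$, and let $P_{II}$ denote its principal submatrix indexed by $I$.

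*Step 1: selected coordinates.* We find $I$ with $r\le p-|I|\le cr$ and

$$\|P_{II}^{-1}\|\le\mu^2,\qquad\operatorname{tr}P_{II}^{-1}\le\mu^2r. \tag{4.2}$$

This is a form of restricted invertibility (compare [13]) that also controls the trace. If $r=p$, take $I=\emptyset$.

Otherwise put $j=p-r$ and average over the sets $K$ of size $j$ with weights $\det P_{KK}$, as in volume sampling [2]. Since $P$ is an orthogonal projector of rank $p$, the weights sum to $\binom pj$. For nonsingular $P_{KK}$, the product $\det P_{KK}\cdot\operatorname{tr}P_{KK}^{-1}$ is the sum of its principal minors of order $j-1$. Each set of size $j-1$ lies in $m-j+1$ sets $K$. Hence some $K$ satisfies

$$\operatorname{tr}P_{KK}^{-1}\le(m-j+1)\binom p{j-1}\Big/\binom pj\le\frac{mp}r\le\mu^2r .$$

The matrix $Y=(E+\mu^2P_{KK})^{-1/2}$ has $\|Y\|\le1$ and $\|Y\|_F^2\le r$. Apply (F1) with $\delta=1/2$, obtaining a diagonal matrix $D_0$. Let $I\subset K$ be the set where its diagonal vanishes, so that $|K\setminus I|\le cr$. For $x\in\mathbf R^K$ supported on $I$, testing (F1) on $Y^{-1}x$ gives

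$$\|x\|^2\le\tfrac12\|Y^{-1}x\|^2=\tfrac12\big(\|x\|^2+\mu^2\langle P_{KK}x,x\rangle\big).$$

This is the first inequality in (4.2). The second passes from $K$ to $I$ by eigenvalue interlacing.

*Step 2: the dense block.* Let the columns of $Z\in\mathbf R(m,r')$ form an orthonormal basis of $\{v\in U\mid v_I=0\}$. Put $M=P_{\cdot I}P_{II}^{-1}$, where $P_{\cdot I}$ consists of the columns of $P$ indexed by $I$. Then $M^TM=P_{II}^{-1}$, and every $v\in U$ can be written as

$$v=Mv_I+Z\eta. \tag{4.3}$$

By (4.2), the block matrix $3^{-1/2}\,(Z,\ M/\mu,\ E/\mu)$ has norm at most 1. Its squared Frobenius norm is at most $r'+r+m/\mu^2\le cb$. Apply (F1) with $\delta=1/12$. The three diagonal blocks of the resulting inequality give

$$\|Z^TD^2Z-E\|\le\tfrac14,\qquad\|DM\|\le2\mu,\qquad\|D\|\le2\mu. \tag{4.4}$$

The rows of $Z$ in $I$ vanish, so (4.4) remains true after setting $D_{ii}=0$ for $i\in I$. Let $T$ be the support of the diagonal of $D$. Then $r'\le|T|\le cb$.

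*Step 3: rounding.* Round the entries of $DZ$ in the rows $T$ to adjacent multiples of $c_1/\sqrt{|T|}$, independently and without bias. For a small absolute constant $c_1$, (F2) gives an outcome $\hat Z=c_1|T|^{-1/2}N$ with $N$ integer and $\|\hat Z-DZ\|\le1/8$. Therefore

$$\|\hat Z\|\le2,\qquad\|\hat Z^TDZ-E\|\le\tfrac12. \tag{4.5}$$

In particular, $DN$ has rank $r'$, and $\sum|N_{ij}|\le\|N\|_F^2\le c|T|r'\le cbr$.

Now let $v\in U$ satisfy $\|P_Wv\|\le1$. Then $\|v_I\|\le1$ and $\|\hat Z^TDv\|=\|\hat Z^TDP_Wv\|\le4\mu$. By (4.3)–(4.5),

$$\tfrac12\|\eta\|\le\|\hat Z^TDZ\eta\|\le\|\hat Z^TDv\|+\|\hat Z^TDMv_I\|\le8\mu .$$

Thus $\|v\|\le\|M\|+\|\eta\|\le17\mu$. ∎

**Theorem 4.1** *For all $k,d\ge1$ and $\lambda\ge1$, we have $S(k,d,\lambda)\le c\,kd/\lambda^2$.*

**Proof.** Let $p=\min\{k,d\}$ and $\mu=\lambda/17$. Note that $kd+1\le mp\le2kd$. If $\mu<1$, use $S\le kd$.

If $\mu>\sqrt{mp}$, let $C$ select $k$ rows of $J$ whose determinant has the largest modulus, as in [7]. By Cramer's rule, $J(CJ)^{-1}$ consists of an identity block and $kd$ entries of modulus at most 1. So the loss is at most $\sqrt{kd+1}\le\lambda$, and $S=0$.

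In the remaining case we apply Proposition 4.1. If $k\le d$, take $U=\operatorname{im}J$ and choose $C$ with row space $W$. If $k>d$, take $U=(\operatorname{im}J)^\perp$ and choose $C$ with row space $W^\perp$. By (2.1), the loss is at most $\lambda$.

Either row space is the direct sum of a coordinate subspace and a subspace of $\mathbf R^T$ of dimension or codimension $r'$. Its echelon basis has excess at most $r'(|T|-r')\le cbr$. The assertion follows from (4.1). ∎

Theorems 3.1 and 4.1 differ by a logarithm. We remove this gap by letting some coordinates store partial sums that many equations share. This adapts Lupanov's method for rectifier circuits [10].

**Theorem 4.2** *There is an absolute constant $\lambda_0$ such that, for $d\le k$ and $\lambda_0\le\lambda\le\sqrt k$,*

$$S(k,d,\lambda)\le c\,\frac{kd}{\lambda^2\log\Lambda},\qquad\Lambda=\min\{2\lambda m/d,\ 2d\}.$$

**Proof.** Take $\lambda_0\ge18$. Apply Proposition 4.1 with $U=(\operatorname{im}J)^\perp$, $p=d$ and $\mu=\lambda/18$. Put $t=\lceil\frac14\log_8\Lambda\rceil$, so that $8^t\le8\Lambda^{1/4}$. By (4.1), $b\ge r\ge\sqrt d$. Since $\Lambda\le2d$, it follows that

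$$t\le cr,\qquad t\,8^t\le cb. \tag{4.6}$$

Divide $\{1,\dots,r'\}$ into $\lceil r'/t\rceil$ groups of size at most $t$. Let $\mathcal G$ be the set of integer vectors that are supported in one group and have $\ell_1$-norm at most $t$. Each group contributes at most $2^t\binom{2t}t\le8^t$ vectors, so $|\mathcal G|\le\lceil r'/t\rceil8^t$.

An integer vector of $\ell_1$-norm $a$ supported in one group is a sum of $\lceil a/t\rceil$ members of $\mathcal G$. Hence row $i\in T$ of $N$ is the sum of a list $\mathcal G_i$ of members of $\mathcal G$, where

$$\sum_{i\in T}|\mathcal G_i|\le\frac1t\sum_{i,j}|N_{ij}|+|T|\,\lceil r'/t\rceil\le\frac{cbr}t. \tag{4.7}$$

By (4.1) and $m\le2k$,

$$|T|+|\mathcal G|\le\frac{cm}\lambda+\frac{c\sqrt{md}}\lambda\Big(\frac{\lambda m}d\Big)^{1/4}\le ck\lambda^{-3/4}\le k,$$

if $\lambda_0$ is large enough. There are $k+r'-|T|$ indices outside $I\cup T$. Among them we can therefore choose distinct indices $a(1),\dots,a(r')$ and $a(g)$, $g\in\mathcal G$.

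For $\varepsilon>0$, let $C_\varepsilon$ be the matrix of the following equations in $w\in\mathbf R^m$:

$$\begin{aligned}
w_{a(g)}&=\sum_jg_j\,w_{a(j)}&&\text{for }g\in\mathcal G,\\
\varepsilon w_i&=D_{ii}\sum_{g\in\mathcal G_i}w_{a(g)}&&\text{for }i\in T,\\
w_i&=0&&\text{for the unchosen indices }i\notin I\cup T.
\end{aligned}$$

These are $m-|I|-r'=k$ independent equations. Their solutions are parametrized by $w_I$ and $\eta_j=w_{a(j)}/\varepsilon$. In these parameters, $w_T=(DN\eta)_T$, and the coordinates outside $I\cup T$ are $O(\varepsilon\|\eta\|)$. Thus $\ker C_\varepsilon\to W$ as $\varepsilon\to0$. By (2.1), $\kappa(C_\varepsilon,J)\le18\mu=\lambda$ for small $\varepsilon$.

By (4.6) and (4.7), the excess of $C_\varepsilon$ is at most

$$t|\mathcal G|+\sum_{i\in T}|\mathcal G_i|\le(r'+t)8^t+\frac{cbr}t\le\frac{cbr}t .$$

Finally, $br\le ckd/\lambda^2$ and $t\ge c\log\Lambda$. ∎

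**Corollary 4.1** *Fix $\alpha\in(0,1]$, and let $k^\alpha\le d\le k$ and $\lambda\ge\lambda_0$. The constants implied below depend only on $\alpha$.*

*(a) If (3.2) holds, then*

$$S(k,d,\lambda)=\Theta\Big(\frac{kd}{\lambda^2\log(2\lambda m/d)}\Big).$$

*(b) Let $\nu$ be an integer with $d\le\nu\le\sqrt k/3$, let $\lambda\le\sqrt d$, and let $k$ be sufficiently large. Over rank-$k$ Jacobians with at most $3\nu$ nonzero entries per row, the worst-case fill needed for a loss of at most $\lambda$ is*

$$\Theta\Big(\nu k\Big(1+\frac d{\lambda^2\log k}\Big)\Big).$$

**Proof.** (a) Since $\binom mk\ge2^d$, condition (3.2) implies $\lambda\le\sqrt k$. Then $\log(2\lambda m/d)\le(c/\alpha)\log(2d)$, and Theorems 3.1 and 4.2 match.

(b) For large $k$, we have $4\lambda^2\log\binom mk\le4d^2\log m\le kd/32$. So (a) applies to both $\lambda$ and $2\lambda$, and the logarithms in it are of order $\log k$. Now use Proposition 2.2. ∎

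## 5 Karush-Kuhn-Tucker Systems

Consider a solution $(\bar z,\bar\mu)$ of the KKT system

$$g(z)-G'(z)^T\mu=0,\qquad\mu\ge0,\quad G(z)\ge0,\quad\langle\mu,G(z)\rangle=0 .$$

Let $H$ be the derivative with respect to $z$ of $g(z)-G'(z)^T\bar\mu$ at $\bar z$. Let the rows of $G_+$ and $G_0$ be the gradients of the active constraints with positive and zero multipliers, respectively. Thus $G_0$ has $d$ rows. Weak regularity means that

$$\begin{pmatrix}H&-G_+^T\\G_+&0\\G_0&0\end{pmatrix}\ \text{ has full column rank.} \tag{5.1}$$

The method of Izmailov and Solodov [8] uses parameters $D_1,D_2\in\mathbf R(d,d)$ in place of $C$. It requires that, for some choice of them,

$$\mathcal K(D_1,D_2)=\begin{pmatrix}H&-G_0^T&-G_+^T\\D_1G_0&D_2&0\\G_+&0&0\end{pmatrix}\ \text{ is nonsingular.} \tag{5.2}$$

By [6, Proposition 4.1], condition (5.2) implies (5.1), and the converse can fail for asymmetric $H$. The symmetric case, which covers optimization problems, is left open there. We settle it and determine how many parameter choices must be tried.

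**Theorem 5.1** *(a) If $H$ is symmetric, then (5.1) and (5.2) are equivalent. When they hold, $\mathcal K(tE,E)$ is singular for at most $d$ real values of $t$.*

*(b) For any $d$ pairs $(D_1^j,D_2^j)$, there is a possibly nonconvex quadratic program with a weakly regular KKT point, having $d$ degenerate constraints, at which every $\mathcal K(D_1^j,D_2^j)$ is singular.*

**Proof.** (a) Put

$$M=\begin{pmatrix}H&-G_+^T\\-G_+&0\end{pmatrix},\qquad B=(G_0,\ 0).$$

Then $M$ is symmetric, and (5.1) says that $\ker M\cap\ker B=\{0\}$. Eliminating the block $D_2=E$ gives

$$\det\mathcal K(tE,E)=\pm\det(M+tB^TB),$$

a polynomial of degree at most $\operatorname{rank}B\le d$.

As is usual for symmetric pencils, we evaluate it at the imaginary unit. If $(M+\mathrm iB^TB)w=0$, the imaginary part of $w^*(M+\mathrm iB^TB)w$ gives $Bw=0$. Then $Mw=0$, and (5.1) gives $w=0$. So the polynomial is nonzero and has at most $d$ roots.

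(b) Each space $\{(y,\eta)\in\mathbf R^d\times\mathbf R^d\mid D_1^jy+D_2^j\eta=0\}$ has dimension at least $d$. Successively choose a nonzero $(y^j,\eta^j)$ in the $j$-th space such that

$$\langle y^i,\eta^j\rangle=\langle y^j,\eta^i\rangle\qquad\forall\,i<j. \tag{5.3}$$

This is possible because at most $d-1$ linear conditions are imposed.

Let $\Pi$ be the orthogonal projector onto $Y=\operatorname{span}\{y^1,\dots,y^d\}$. If $\sum_ja_jy^j=0$, then (5.3) shows that $\sum_ja_j\eta^j$ is orthogonal to $Y$. Hence $H_0y^j=\Pi\eta^j$ defines a linear operator on $Y$, and it is symmetric by (5.3). Set $H=H_0\Pi+E-\Pi$ and consider

$$\text{minimize }\ \tfrac12\langle Hz,z\rangle\quad\text{subject to}\quad\Pi z\ge0,\qquad z\in\mathbf R^d .$$

At the KKT point $(0,0)$, all $d$ constraints are degenerate and $G_0=\Pi$. Since $H$ is the identity on $\ker\Pi$, condition (5.1) holds. By construction, $(y^j,\eta^j)\in\ker\mathcal K(D_1^j,D_2^j)$ for every $j$. ∎

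Thus $d+1$ scalar choices always suffice in the symmetric case, and no list of $d$ choices does, even with full matrices.

## 6 Comparison with Other Choices of the Reduction Matrix

*Selection of equations.* This is the case of excess zero. The maximal determinant rule guarantees a loss of $\sqrt{kd+1}$, and Goreinov, Tyrtyshnikov and Zamarashkin [7] conjectured that the best selection achieves $\sqrt m$. Theorem 4.1 does not decide that conjecture, but it achieves the loss $\sqrt m$ with excess $O(\min\{k,d\})$. For $k=d$, this lowers the guarantee of the maximal determinant rule from order $k$ to order $\sqrt k$, with $O(k)$ nonzero entries in total. The computational complexity of selecting a square subsystem of a polynomial system is studied in [3].

*Generic matrices.* Random linear combinations are the usual way to make a system square [12], and [6, Proposition 3.4] justifies them here. Lemma 3.1 limits their quality. For every $J$, a Gaussian $C$ has loss at most $\lambda$ with probability at most $\exp(-kd/(2\lambda^2))$. Its typical loss is thus at least of order $\sqrt{kd}$, although it is dense. Likewise, a fixed list that contains a matrix of loss at most $\lambda$ for every $J$ must have at least $\exp(kd/(2\lambda^2))$ members.

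*Sparse embeddings.* The lower bounds of Nelson and Nguyen [11] concern random matrices drawn without knowledge of the subspace. Theorem 3.1 allows arbitrary dependence on $J$. For $k=d$ large and $\lambda$ bounded, it shows that a fixed positive fraction of all entries of $C$ must be nonzero.

Our constructions use $J$, but by (2.1) the Jacobian at a sufficiently close starting point gives the same loss up to an arbitrarily small increase. The matrices of Theorem 4.2 can be badly scaled, and their purpose is to show that the logarithm in Theorem 3.1 cannot be removed.

Two ranges remain open. Under (3.2), but outside the assumptions of Corollary 4.1(a), our bounds may differ by a factor of order $\log(2\lambda m/d)$. When (3.2) fails, we prove only the upper bounds.

## References

[1] P.-A. Absil, A. Edelman, and P. Koev. On the largest principal angle between random subspaces. *Linear Algebra and its Applications*, 414:288–294, 2006.

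[2] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34:1464–1499, 2013.

[3] O. Bassik. Squaring up by selection: NP-completeness at three simple roots. arXiv:2609.28909, 2026.

[4] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[5] M.B. Cohen, J. Nelson, and D.P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *Proceedings of ICALP*, 2016.

[6] A.N. Daryina, A.F. Izmailov, and M.V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM Journal on Optimization*, 15:409–429, 2004.

[7] S.A. Goreinov, E.E. Tyrtyshnikov, and N.L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261:1–21, 1997.

[8] A.F. Izmailov and M.V. Solodov. Karush-Kuhn-Tucker systems: regularity conditions, error bounds and a class of Newton-type methods. *Mathematical Programming*, 95:631–650, 2003.

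[9] A.T. James. Normal multivariate analysis and the orthogonal group. *Annals of Mathematical Statistics*, 25:40–75, 1954.

[10] O.B. Lupanov. On rectifier and contact-rectifier circuits. *Doklady Akademii Nauk SSSR*, 111:1171–1174, 1956.

[11] J. Nelson and H.L. Nguyen. Lower bounds for oblivious subspace embeddings. In *Proceedings of ICALP*, 2014.

[12] A.J. Sommese and C.W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific, 2005.

[13] D.A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91, 2012.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] L.R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.
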